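# On the Asymptotic Normality of Doubly Smoothed Density Estimators: A Short Proof and a Corrected Variance

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Kernel Sums at Fixed and at Nearest Neighbor Radii
3. Asymptotic Normality of Estimator (2)
4. The Covariance Term and Comparison of Proofs

## 1 Introduction

Fix a point $z\in\mathbb{R}^p$ and a norm $\|\cdot\|$ whose closed unit ball $S$ has volume $\beta$. Given independent observations $X_1,\dots,X_n$ from a density $f$, write $R(1)\le\dots\le R(n)$ for their ordered distances to $z$. Choose integers $k=k(n)$ with

$$k\to\infty,\qquad k/n\to0. \tag{1}$$

Rodríguez [10] proposed to estimate $f(z)$ by dividing a smoothed mass by a smoothed volume:

$$f_n(z)=\frac{cb\sum_{i=1}^nK\left(\frac{z-X_i}{R(k)}\right)}{n\sum_{i=1}^{bk}\omega_iR^p(i)},\qquad \omega_i=\int_{(i-1)/bk}^{i/bk}\omega(u)\,du. \tag{2}$$

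Here $K$ is a bounded density on $S$ with mean zero, and $\omega$ is any density on $[0,1]$, with mean $c$. The number $b\ge1$ is fixed and, as in [10], $bk$ is taken to be an integer.

The main result of [10], its theorem 3.1, gives a gaussian limit for $\sqrt k\,(f_n(z)-f(z))$ when $k\sim an^{4/(p+4)}$ with $a>0$ and

$$f(z)>0,\ \text{ and the second partial derivatives of } f \text{ exist near } z \text{ and are continuous at } z. \tag{F}$$

Our proof rests on one observation. Under these hypotheses $f_n(z)$ differs by $o_P(k^{-1/2})$ from an *ordinary* kernel estimator

$$g_n(z)=\frac1{n\mu^p}\sum_{i=1}^nL\left(\frac{z-X_i}{\mu}\right),\qquad \mu=\left(\frac{k}{n\beta f(z)}\right)^{1/p}, \tag{3}$$

with a deterministic bandwidth. Its kernel is

$$L=K-U+G,\qquad U(x)=\frac{I(\|x\|\le1)}{\beta},\qquad G(x)=\frac{\Omega(\|x\|^p/b)}{\beta bc}, \tag{4}$$

where $I$ denotes an indicator, $\Omega(y)=\int_y^1\omega(u)\,du$ for $0\le y\le1$, and $\Omega(y)=0$ for $y>1$. Since (3) is a sum of i.i.d. terms, normality, bias and variance can all be read off from $L$.

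Doing so reveals that **the variance printed in [10], and repeated in [11, theorem 5], is not correct in general**. It omits the covariance between the numerator and the denominator of (2), so the theorem cannot be proved verbatim. We prove it with the same hypotheses, the same bias and the correct variance. This gives the printed statement in every case in which it is true, for instance whenever $K$ is uniform.

The closest earlier work besides [10] is that of Moore and Yackel [6], who treat a general kernel without volume weights, and that of Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez [2] (see also [3]), who treat general volume weights with the uniform kernel. The omitted covariance vanishes in both situations.

Our ingredients are classical. Conditioning on a nearest neighbor is used in [5] and [6]. Consistency is transferred from kernel estimators to nearest neighbor estimators in [7]. Portier [9] replaces the nearest neighbor radius by a deterministic one in a regression setting, using empirical process theory. For the uniform kernel, lemma 2.2 below is a local version of Bahadur's representation of quantiles [1], in the weak form of Ghosh [4]. Averaging such representations is a standard way to linearize combinations of order statistics (see [12]). Our contribution is to handle both the numerator and the denominator of (2) with a single conditional Chebyshev bound, which leads to (4).

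Section 2 contains that bound. Section 3 deduces the limit theorem. Section 4 gives a counterexample to the printed variance and compares the proofs. No result of the works just cited is assumed.

## 2 Kernel Sums at Fixed and at Nearest Neighbor Radii

Throughout this section we assume (1) and (F). With $\mu$ as in (3), put

$$Y_i=\frac{z-X_i}{\mu},\qquad \rho_j=\frac{R(j)}{\mu},\qquad e_n=k^{-1/2}+\mu^2 .$$

Thus $e_n\to0$, and the law $\Pi$ of $Y_1$, which depends on $n$, satisfies

$$n\,\Pi(dy)=\frac k\beta\,\frac{f(z-\mu y)}{f(z)}\,dy. \tag{5}$$

Call a Borel function $g$ on $\mathbb{R}^p$ *admissible* if it is bounded, has bounded support, and satisfies $\int xg(x)\,dx=0$. For such $g$ and for $t>0$ define

$$D_g(t)=\frac\beta k\sum_{i=1}^ng(Y_i/t)-t^p\int g,\qquad m_g(t)=\mathrm{E}D_g(t),\qquad Q(g)=\int x'H_2(z)x\,g(x)\,dx,$$

where $H_2(z)$ is the Hessian of $f$ at $z$. All three are linear in $g$. When $\rho$ is random, $m_g(\rho)$ means the deterministic function $m_g$ evaluated at $\rho$.

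The first lemma is Parzen's familiar computation [8].

**Lemma 2.1 (Fixed radius)** *Let $g$ be admissible. Uniformly for $t$ in bounded subsets of $(0,\infty)$,*

$$m_g(t)=\mu^2\left\{\frac{t^{p+2}Q(g)}{2f(z)}+o(1)\right\},\qquad k\operatorname{var}D_g(t)=\beta t^p\int g^2+o(1). \tag{6}$$

*Moreover, $\sqrt k\,\{D_g(1)-m_g(1)\}$ converges in law to $N(0,\beta\int g^2)$.*

PROOF. By (5),

$$m_g(t)=t^p\int g(x)\left\{\frac{f(z-t\mu x)}{f(z)}-1\right\}dx,$$

$$k\operatorname{var}D_g(t)=\beta t^p\int g^2(x)\frac{f(z-t\mu x)}{f(z)}\,dx-\frac kn\left\{m_g(t)+t^p\int g\right\}^2 .$$

In the first line expand $f$ to second order at $z$; the linear term integrates to zero. In the second use the continuity of $f$ at $z$ and $k/n\to0$. This gives (6). Finally, $\sqrt k\,\{D_g(1)-m_g(1)\}$ is a sum of independent centered terms uniformly bounded by $O(k^{-1/2})$, so Lindeberg's theorem applies. □

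Let $F$ be the distribution function of $\|Y_1\|$. It is continuous, so ties have probability zero and $T_j=F(\rho_j)$ is the $j$th order statistic of $n$ independent uniform variables. This beta variable has mean $j/(n+1)$ and variance at most $j/(n+1)^2$. Together with the definition of $m_U$, this gives

$$\mathrm{E}(nT_j-j)^2\le j+1,\qquad \frac nkF(t)=t^p+m_U(t). \tag{7}$$

**Lemma 2.2 (Nearest neighbor radius)** *Let $g$ be admissible, and let $j=j(n)$ be integers with $j/k\to s^p$, where $0<s<\infty$. Then $\rho_j\to s$ in probability and*

$$D_g(\rho_j)=D_g(s)+o_P(e_n).$$

PROOF. By (6) and (7), $nF(t)/k\to t^p$ for every $t>0$, while $nF(\rho_j)/k\to s^p$ in probability. Since $F$ is monotone, $\rho_j\to s$ in probability.

Put $\phi(y)=g(y/\rho_j)-g(y/s)$. Then

$$D_g(\rho_j)-D_g(s)=m_g(\rho_j)-m_g(s)+\frac\beta k\Delta,\qquad \Delta=\sum_{i=1}^n\phi(Y_i)-n\int\phi\,d\Pi .$$

By (6), $m_g(\rho_j)-m_g(s)=o_P(\mu^2)$. It remains to show that $\Delta=o_P(\sqrt k)$.

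We have $|\phi|\le M=2\sup|g|$. Also $\int|\phi(y)|\,dy\to0$ in probability, because dilation is continuous in $L^1$. When $\rho_j\le2s$, the function $\phi$ vanishes outside a fixed ball, on which the density in (5) is $O(k)$. Therefore

$$J=n\int|\phi|\,d\Pi=o_P(k).$$

Let $\mathcal G$ be generated by the label and position of the $j$th neighbor and by the set of labels of the $j-1$ nearer points. Once the $j$th neighbor is given, this information restricts each of the other points separately. Hence, given $\mathcal G$, the function $\phi$ is fixed and the other $n-1$ points are independent. Of these, $j-1$ have law $\Pi$ conditioned on $\|y\|<\rho_j$, and $n-j$ have law $\Pi$ conditioned on $\|y\|>\rho_j$. Their laws add up to $n\,w(y)\,\Pi(dy)$, where

$$w(y)=\frac{j-1}{nT_j}\ \text{ if }\|y\|\le\rho_j,\qquad w(y)=\frac{n-j}{n-nT_j}\ \text{ if }\|y\|>\rho_j .$$

By (7), $nT_j=j+O_P(\sqrt k)$, so $\varepsilon=\sup|w-1|=O_P(k^{-1/2})$. The $j$th neighbor itself contributes at most $M$ to $\Delta$ in absolute value. Thus

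$$|\mathrm{E}(\Delta\mid\mathcal G)|\le M+\varepsilon J=o_P(\sqrt k),\qquad \operatorname{var}(\Delta\mid\mathcal G)\le n\int\phi^2w\,d\Pi\le M(1+\varepsilon)J=o_P(k).$$

By Chebyshev's inequality, $\mathrm{P}(|\Delta|>\tau\sqrt k\mid\mathcal G)\to0$ in probability for every $\tau>0$. Taking expectations finishes the proof. □

## 3 Asymptotic Normality of Estimator (2)

### The norm and the weights

The norm is arbitrary. The conditions (N) of [10] are automatic, since the ball $rS$ has volume $\beta r^p$ and is symmetric about the origin. The density $\omega$ need not be bounded or continuous.

### The kernel

As in [10], $K$ is a bounded nonnegative Borel function with

$$K=0\ \text{ outside }S,\qquad \int K(x)\,dx=1,\qquad \int xK(x)\,dx=0. \tag{K}$$

No smoothness of $K$ is required.

**Theorem 3.1 (Asymptotic normality of (2))** *Assume (F), (K) and $n^{-4/(p+4)}k\to a\in(0,\infty)$. Then*

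$$\sqrt k\,(f_n(z)-f(z))\xrightarrow{\ \mathcal Law\ }N(B(z),V(z)),$$

*where*

$$B(z)=\frac{a^{\frac{p+4}{2p}}}{2[\beta f(z)]^{2/p}}\left\{\eta(z)+\frac{b^{2/p}}{\beta c}\gamma(z)\delta\right\}, \tag{8}$$

$$V(z)=f^2(z)\left\{\beta\int_SK^2(x)\,dx-(1-\alpha)+2\kappa\right\}. \tag{9}$$

*The constants are*

$$\gamma(z)=\int_Sx'H_2(z)x\,dx,\qquad \eta(z)=\int_Sx'H_2(z)x\,[K(x)-\beta^{-1}]\,dx,$$

$$\alpha=\frac1{c^2b}\int_0^1\Omega^2(y)\,dy,\qquad \delta=\int_0^1u^{1+2/p}\omega(u)\,du,$$

$$\kappa=\frac1{bc}\int_S[K(x)-\beta^{-1}]\,\Omega(\|x\|^p/b)\,dx. \tag{10}$$

The only difference from the statement in [10] is the term $2\kappa$. The theorem follows from the next one, which needs no particular rate for $k$.

**Theorem 3.2 (Equivalent kernel)** *Assume (F), (K) and (1). Then, with $g_n$ given by (3) and (4),*

$$f_n(z)=g_n(z)+o_P\left(k^{-1/2}+(k/n)^{2/p}\right).$$

PROOF. (of theorem 3.2) For $0<u\le1$ put $j(u)=\lceil bku\rceil$ and $s(u)=(bu)^{1/p}$. The function $G$ is a mixture of dilations of $U$:

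$$G(x)=\frac1{bc}\int_0^1U(x/s(u))\,\omega(u)\,du. \tag{11}$$

Hence $\int G=\int L=1$. The functions $K$, $U$, $G$ and $L$ are all admissible, and (3) says that

$$g_n(z)/f(z)=1+D_L(1). \tag{12}$$

We shall define $A_n$ and $C_n$ so that

$$\frac{f_n(z)}{f(z)}=\frac{1+A_n}{1-C_n+O(1/k)} \tag{13}$$

and

$$A_n=D_{K-U}(1)+o_P(e_n),\qquad C_n=D_G(1)+o_P(e_n). \tag{14}$$

By (6), $A_n$ and $C_n$ are then $O_P(e_n)$. The ratio (13) therefore equals

$$1+A_n+C_n+o_P(e_n)=1+D_L(1)+o_P(e_n),$$

which by (12) is the assertion.

PROOF. (of equation (13)) Since $n\mu^p=k/(\beta f(z))$, definition (2) reads

$$\frac{f_n(z)}{f(z)}=\frac{\frac\beta k\sum_{i=1}^nK(Y_i/\rho_k)}{\frac1{bc}\int_0^1\rho_{j(u)}^p\,\omega(u)\,du}.$$

Almost surely, exactly $j$ of the $Y_i$ lie in the closed ball of radius $\rho_j$. Hence

$$\frac\beta k\sum_{i=1}^nK(Y_i/\rho_k)=1+D_{K-U}(\rho_k),\qquad \rho_j^p=\frac jk-D_U(\rho_j). \tag{15}$$

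Because $|j(u)/k-bu|\le1/k$ and $\omega$ has mean $c$, we obtain (13) with

$$A_n=D_{K-U}(\rho_k),\qquad C_n=\frac1{bc}\int_0^1D_U(\rho_{j(u)})\,\omega(u)\,du.\qquad\square$$

PROOF. (of equation (14)) The claim about $A_n$ is lemma 2.2 with $j=k$. For $C_n$, equation (11) gives

$$\frac{C_n-D_G(1)}{e_n}=\frac1{bc}\int_0^1\xi_n(u)\,\omega(u)\,du,\qquad \xi_n(u)=\frac{D_U(\rho_{j(u)})-D_U(s(u))}{e_n}.$$

By lemma 2.2, $\xi_n(u)\to0$ in probability for each $u\in(0,1]$. We only have to pass this limit through the integral.

Let $I_n=I(\rho_{bk}\le2b)$. The same lemma gives $\mathrm{P}(I_n=1)\to1$. By (7) and (15),

$$D_U(\rho_j)=\frac{j-nT_j}{k}+m_U(\rho_j).$$

Uniformly in $1\le j\le bk$, the first term has second moment $O(1/k)$ by (7), and the second is $O(\mu^2)$ on $\{I_n=1\}$ by (6). Also by (6), $\mathrm{E}D_U^2(s(u))=O(e_n^2)$ uniformly in $u$.

Thus, under the product probability $\mathrm{P}\otimes\omega(u)\,du$, the sequence $I_n\xi_n$ is bounded in $L^2$ and tends to zero in probability. It therefore tends to zero in $L^1$, and Markov's inequality gives $\int_0^1\xi_n(u)\omega(u)\,du=o_P(1)$. This proves (14), and with it theorem 3.2. □

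PROOF. (of theorem 3.1) The hypothesis on $k$ gives

$$\sqrt k\,\mu^2\to\theta=a^{\frac{p+4}{2p}}[\beta f(z)]^{-2/p}.$$

By theorem 3.2, equation (12) and lemma 2.1,

$$\sqrt k\,(f_n(z)-f(z))=f(z)\sqrt k\,D_L(1)+o_P(1)\xrightarrow{\ \mathcal Law\ }N\left(\frac\theta2Q(L),\ \beta f^2(z)\int L^2\right).$$

It remains to substitute $L=(K-U)+G$. We have $Q(K-U)=\eta(z)$, and by (11)

$$Q(G)=\frac{\gamma(z)}{\beta bc}\int_0^1s(u)^{p+2}\omega(u)\,du=\frac{b^{2/p}}{\beta c}\gamma(z)\delta .$$

This gives (8). The map $x\mapsto\|x\|^p/b$ carries Lebesgue measure to $\beta b\,dy$ on $[0,\infty)$, so $\beta\int G^2=\alpha$. Directly from the definitions,

$$\beta\int(K-U)^2=\beta\int K^2-1,\qquad \beta\int(K-U)G=\kappa .$$

This gives (9). □

The proofs never use the sign of $K$. They also hold unchanged if $\omega(u)\,du$ is replaced by any probability measure $\nu$ on $(0,1]$, with $\omega_i=\nu\big((\tfrac{i-1}{bk},\tfrac i{bk}]\big)$ and $\Omega(y)=\nu\{u:u\ge y\}$. The estimator of [5] and [6] is the case where $b=1$ and $\nu$ is the unit mass at $1$. There $G=U$ and $L=K$.

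## 4 The Covariance Term and Comparison of Proofs

### When the printed variance holds

By theorem 3.1, formula (32) of [10] is correct exactly when $\kappa=0$. By (10), this happens if $K=U$. It also happens if $\omega$ vanishes on $[0,1/b]$, since then $\Omega(\|x\|^p/b)=1$ on $S$.

For a case in which it fails, take

$$p=b=1,\qquad \|x\|=|x|,\qquad \omega\equiv1,\qquad K(x)=(1-|x|)_+ .$$

Then $\beta=2$, $c=1/2$, $\beta\int K^2=\alpha=4/3$ and $\kappa=1/3$. The limiting variance is $\frac73f^2(z)$, whereas [10] gives $\frac53f^2(z)$.

This value can be checked without theorem 3.1. Let $f$ be a bounded continuous density that is constant and positive on $[z-r,z+r]$. On the event $R(k)<r$, whose probability tends to one, $T_k=2f(z)R(k)$ and (2) becomes

$$\frac{f_n(z)}{f(z)}=\frac{k}{nT_k}\cdot\frac{1-W}{W},\qquad W=\frac1k\sum_{i=1}^k\frac{R(i)}{R(k)} .$$

Given any value of $R(k)$ below $r$, the first $k-1$ ratios form an ordered uniform sample on $(0,1)$. So $\sqrt k\,(nT_k/k-1)$ and $\sqrt k\,(W-\frac12)$ converge jointly to independent centered gaussian variables with variances $1$ and $1/12$. The derivative of $(1-w)/w$ at $1/2$ is $-4$, and the delta method gives the variance $1+16/12=7/3$.

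The term is lost in the proof of equation (42) of [10]. That proof checks that the centered numerator is uncorrelated with $R(k)$. But the denominator also involves $R(1),\dots,R(k-1)$, and these are determined by the same observations that make up the numerator.

### Comparison of proofs

The argument of [10] needs two limit theorems. One is a conditional central limit theorem for the numerator, imported from [6]. The other, for the denominator, comes from representing uniform order statistics by exponential variables. The bias is found in two pieces, by expanding a quotient and by truncating a random Riemann sum. A complete proof along those lines would need, in addition, the joint limit of two dependent terms. The treatment in [2] also uses the exponential representation, and it does not meet the last difficulty because its numerator is constant.

The present proof uses one Taylor expansion, one conditioning, and one central limit theorem for bounded i.i.d. summands. The exponential representation and the truncated Riemann sums are not needed. No joint limit has to be established, because lemma 2.2 turns the numerator and the denominator into sums over the same sample, and these are added before the central limit theorem is applied.
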